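# On the Optimality of the AAA Method for One Key Bit from Markov Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**—The AAA method forms a key bit as the XOR of one bit from each of $n$ shared packets. This paper asks whether the same bits can give a better key bit when they form a homogeneous symmetric Markov chain and Eve misses packets independently. If no loss probability exceeds $3-2\sqrt2$ and Eve has the first packet, then for every $n$ the XOR exactly minimizes Eve's guessing advantage among all error-free protocols, even with unlimited public discussion. If she misses the first packet with probability $\mu_1$, the XOR is optimal within a factor $1-\mu_1$. The constant is sharp over time-varying loss probabilities. For every nonzero correlation and every larger cap, there is a periodic loss profile under which one public message beats the XOR by an exponential factor. Also, for a constant loss probability of at most $1/10$, no hash function has a better equivocation exponent than the XOR.

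**Index Terms**—Secret-key generation, privacy amplification, converse bounds, Markov sources.

## I. Introduction

In the accumulative, adaptable and additive (AAA) method [1], [2], users who share $n$ packets take one bit $X_i$ from each and use $X_1\oplus\cdots\oplus X_n$ as a key bit. For independent uniform bits, this key leaks only if Eve intercepts every packet, so it cannot be improved. Hua [2] studies bits that form a Markov chain, where Eve can interpolate what she misses, and addresses whether the equivocation still tends to one. This leaves open how much is lost by using a rule that ignores the correlation. The users could choose a function tailored to the chain, or first talk in public.

Earlier converses do not answer this question. Hayashi [3] found exact exponents for i.i.d. sources in a range of rates, and showed that tailored functions can beat random hashing. Hayashi and Watanabe [4] extended the analysis to Markov sources, with exponent bounds that do not meet at low rates. Regula and Cheng [5] obtained the exact i.i.d. exponent at all positive rates, but only within 4-universal hash families. The converse of Tyagi and Watanabe [6] covers all interactive protocols, but is designed to bound key length. We know of no earlier determination of the optimal leakage, or its exponent, for one key bit from a correlated Markov source with erasures.

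Section II shows that the AAA method is optimal up to an explicit loss threshold. Section III constructs better protocols for certain loss profiles above it. All results concern one key bit made from one bit position of the packets. They apply to each bit of a longer key generated position by position, but not to schemes that mix positions.

## II. Optimality of the AAA Method

Let $X=(X_1,\dots,X_n)$ be a binary Markov chain with $X_1$ uniform and $\Pr(X_i=x\mid X_{i-1}=x)=\alpha\in(0,1)$. Put $\rho=|2\alpha-1|$. By complementing every other bit if needed, we assume $\alpha\ge\frac12$. The increments $Z_i=(-1)^{X_i+X_{i-1}}$ are then i.i.d. with mean $\rho$.

Eve misses packet $i$ with probability $\mu_i=1-\bar\mu_i$, independently of everything else. Her view $\mathcal E$ consists of the missed set $S$ and the bits outside $S$. The users do not know $S$.

A *protocol* lets two users, both holding $X$, use independent private randomness and any number of public messages. The discrete transcript $T$ includes any public randomness. The users output $K,K'\in\{\pm1\}$. Define
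$$\delta=\mathbb E\big|\mathbb E[K\mid\mathcal E,T]\big|,\qquad p_e=\Pr(K\ne K').$$
Eve's best guess succeeds with probability $(1+\delta)/2$. Also, $\delta/2$ is the variational distance of $K$ from a uniform bit independent of $(\mathcal E,T)$. The AAA method has $K=K'=(-1)^{X_1+\cdots+X_n}$ and no transcript.

### A. Eve's Advantage Against the AAA Key

Assume $\mu_1=0$, and adopt the convention $n+1\notin S$. Call $[a,b]$ a *segment* if $a\notin S$, $b+1\notin S$ and $a+1,\dots,b\in S$. The segments partition $\{1,\dots,n\}$.

Let $\hat X_j$ be the latest intercepted bit at time $j$, and let Eve guess the parity of $\hat X$. Her guess times the key is the product, over all segments, of
$$\xi_{a,b}=\prod_{j=a+1}^b(-1)^{X_j+X_a}=Z_bZ_{b-2}\cdots.$$
The last product has $\lfloor\ell/2\rfloor$ factors, where $\ell=b-a+1$.

Given $\mathcal E$, the increments of different segments are independent. For $b<n$, Eve knows only their product $c=Z_{a+1}\cdots Z_{b+1}$. Hence
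$$\beta_{a,b}:=\mathbb E[\xi_{a,b}\mid\mathcal E]=\frac{\rho^{\lfloor\ell/2\rfloor}+c\rho^{\lceil\ell/2\rceil}}{1+c\rho^\ell}\ge0.\tag{1}$$
For $b=n$, $\beta_{a,b}=\rho^{\lfloor\ell/2\rfloor}\ge0$. So this guess is Eve's best.

For a fixed string $x$ with increments $z_i$, let $d_i(x)=\mathbb E_S\prod_{j\le i}(-1)^{x_j+\hat x_j}$. If packet $i$ is intercepted, the last factor is $1$. If it is missed, the last two factors multiply to $z_i$. Thus
$$d_0=d_1=1,\qquad d_i=\bar\mu_i d_{i-1}+\mu_i z_i d_{i-2}.\tag{2}$$
The AAA key therefore has advantage $\delta_n=\mathbb E d_n(X)$, where
$$\delta_0=\delta_1=1,\qquad \delta_i=\bar\mu_i\delta_{i-1}+\rho\mu_i\delta_{i-2}.\tag{3}$$

### B. Arbitrary Protocols

#### 1) Exact Analysis

Put $\mu_*=3-2\sqrt2\approx0.1716$, so that $4\mu_*=(1-\mu_*)^2$.

**Theorem 1.** *Let $\mu_i\le\mu_*$ for $2\le i\le n$, and define $\delta_n$ by (3). Every protocol satisfies*
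$$\delta+2p_e\ge\bar\mu_1\delta_n,$$
*while the AAA method has $p_e=0$ and $\delta\le\delta_n$. In particular, the AAA method is exactly optimal if $\mu_1=0$.*

*Proof:* Assume $\mu_1=0$ until the last step. For a real function $u$ of $(x_{b+1},\dots,x_n)$, define
$$N_b^S(u)=\sum_{(x_i)_{i>b,\,i\notin S}}\Big|\sum_{(x_i)_{i>b,\,i\in S}}u\Big|,\qquad \|u\|_b=\mathbb E_S\big[1\{b+1\notin S\}N_b^S(u)\big].$$
Each $\|\cdot\|_b$ is a norm. We will show that every $v:\{0,1\}^n\to\mathbb R$ satisfies
$$\|v\|_0\ge\sum_x d_n(x)|v(x)|.\tag{4}$$
The difference of the two sides splits over segments. Segments with one miss contribute a surplus, which pays for all longer segments.

*Step 1: Positivity.* For all $x$ and $i\ge1$,
$$d_i\ge\tfrac12\bar\mu_i d_{i-1}>0,\qquad\text{and}\qquad d_i\ge\bar\mu_i d_{i-1}\ \text{ if } i\ge2,\ x_i=x_{i-1}.\tag{5}$$
This is the induction behind Worpitzky's criterion for continued fractions. The case $i=1$ is clear. If (5) holds at $i-1$, then
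$$0\le\mu_i d_{i-2}\le\frac{2\mu_i}{\bar\mu_{i-1}}d_{i-1}\le\tfrac12\bar\mu_i d_{i-1},$$
and (2) gives (5) at $i$.

*Step 2: Splitting over segments.* For a prefix $x$, write $v_x=v(x,\cdot)$. For fixed $S$, put
$$H_b=\sum_{x\in\{0,1\}^b}N_b^S(v_x)\prod_{j\le b}(-1)^{x_j+\hat x_j}.$$
The two sides of (4) are $\mathbb EH_0$ and $\mathbb EH_n$. Write $H_0-H_n$ as the sum of $H_{a-1}-H_b$ over segments. Terms with $a=b$ vanish. The losses before, inside and after $[a,b]$ are independent, so
$$\mathbb E(H_0-H_n)=\sum_{a<b}\ \sum_{x\in\{0,1\}^a}w_{a,b}(x)\Gamma_b(x),\tag{6}$$
where $w_{a,b}=d_{a-1}\bar\mu_a\mu_{a+1}\cdots\mu_b\ge0$ and, with $y$ ranging over $\{0,1\}^{b-a}$,
$$\Gamma_b(x)=\Big\|\sum_yv_{xy}\Big\|_b-\sum_y\xi_{a,b}(xy)\|v_{xy}\|_b.$$

For $x\in\{0,1\}^b$ with $x_j\ne x_{j-1}$, let $x^j$ be $x$ with bit $j$ flipped, and put
$$\gamma_j(x)=\|v_x+v_{x^j}\|_b+\|v_x\|_b-\|v_{x^j}\|_b\ge0.$$
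The terms of (6) with $b=a+1$ sum to
$$G=\sum_{j=2}^n\ \sum_{x\in\{0,1\}^j:\,x_j\ne x_{j-1}}w_{j-1,j}(x)\gamma_j(x).$$

For $x\in\{0,1\}^j$, the quantity $\gamma_j(x)$ is an average over $S$ of nonnegative terms. Keeping only those $S$ that avoid $j+1,\dots,b+1$ gives
$$\bar\mu_{j+1}\cdots\bar\mu_b\sum_{y\in\{0,1\}^{b-j}}\gamma_j(xy)\le\gamma_j(x).\tag{7}$$

*Step 3: One long segment.* Fix $b\ge a+2$ and $x\in\{0,1\}^a$. Take $x_a=0$, the other case following by complementing $y$. For $y\ne0$, let $i(y)$ be its number of leading zeros, and write $\gamma(y)=\gamma_{a+i(y)+1}(xy)$. We claim that
$$\Gamma_b(x)\ge-\sum_{y\ne0}C_{i(y)}\gamma(y),\qquad C_0=C_1=1,\quad C_i=2^{i-2}\ \ (i\ge2).\tag{8}$$

Put $u_y=(-1)^{|y|}v_{xy}$, where $|y|$ is the Hamming weight. Choose a linear functional $\varphi$ with $|\varphi(\cdot)|\le\|\cdot\|_b$ and $\varphi(u_0)=\|u_0\|_b$. Then $\Delta(y)=\|u_y\|_b-\varphi(u_y)$ is nonnegative and $\Delta(0)=0$. Let $y'$ be $y$ with its first $1$ cleared. Bounding the first norm in each of $\Gamma_b$ and $\gamma$ below by means of $\varphi$ gives
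$$\Gamma_b(x)\ge-\sum_y(-1)^{|y|}\Delta(y),\qquad \Delta(y)-\Delta(y')\le\gamma(y).$$

We now bound $\sum_y(-1)^{|y|}\Delta(y)$ from above. Pair each even-weight $y$ having $y_1=1$ with the odd-weight string $y'$, at cost $\gamma(y)$. These pairs are disjoint. Drop the remaining odd-weight terms.

For each even-weight $y$ having $y_1=0$, use $\Delta(y)\le\gamma(y)+\gamma(y')+\cdots$, following the path down to $0$. Consider a nonzero string with $i\ge1$ leading zeros. It lies on this path only if it agrees with $y$ after position $i$. Since $y_1=0$ and $|y|$ is even, at most $C_i$ such $y$ exist. This proves (8).

*Step 4: Total cost.* Put $t=\mu_*/(1-\mu_*)<0.21$, and fix a term $(j,x)$ of $G$. Through (8) and (7), it is charged only by segments $[a,b]=[j-1-i,\,j+k]$ with $(i,k)\ne(0,0)$ and $x_a=\cdots=x_{j-1}$. Each such charge is at most $C_it^kw_{a,j}(x)\gamma_j(x)$.

For $i\ge1$, (5) gives $w_{a,j}\le2t\,w_{a+1,j}$, and $w_{l,j}\le t\,w_{l+1,j}$ for $a<l\le j-2$. Hence $w_{a,j}\le2t^iw_{j-1,j}$. The fraction of the term that is used up is therefore at most
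$$\frac1{1-t}\Big(1+2t+\frac{2t^2}{1-2t}\Big)-1<1.$$
So (6) is nonnegative, which proves (4).

*Step 5: Protocols.* For each transcript value $s$, apply (4) to
$$v^{(s)}(x)=\Pr(X=x,T=s)\,\mathbb E[K\mid X=x,T=s].$$
Since $S$ is independent of $(X,T,K)$,
$$\delta=\sum_s\|v^{(s)}\|_0\ge\mathbb E\big[d_n(X)\,|\mathbb E[K\mid X,T]|\big].$$
By the rectangle property of transcripts, $K$ and $K'$ are independent given $(X,T)$. Thus
$$|\mathbb E[K\mid X,T]|\ge\mathbb E[KK'\mid X,T]=1-2\Pr(K\ne K'\mid X,T).$$
As $0<d_n\le1$, we obtain $\delta\ge\delta_n-2p_e$.

If $\mu_1>0$, keeping only the event $1\notin S$ gives $\delta\ge\bar\mu_1(\delta_n-2p_e)$. Revealing $X_1$ cannot hurt Eve, so the AAA key still has $\delta\le\delta_n$. ∎

#### 2) Discussion

For a constant loss probability $\mu\le\mu_*$, the optimal advantage with $p_e=0$ is $\Theta(\lambda^n)$, where
$$\lambda=\tfrac12\Big(\bar\mu+\sqrt{\bar\mu^2+4\mu\rho}\Big).\tag{9}$$
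By comparison, the min-entropy type of converse, $\delta\ge\mathbb E(2\max_x\Pr(x\mid\mathcal E)-1)^+$, gives only $n^{O(1)}\bar\mu^n$. This is because the maximum exceeds $\frac12$ only when boundedly many packets are missed.

For example, take $\alpha=0.9$, $\mu=0.1$ and the target $\delta\le10^{-6}$. The AAA method reaches it with 742 packets, and every error-free protocol needs at least 736. The bound $\delta\ge\bar\mu^n$ would demand only 132.

### C. Equivocation Under Arbitrary Hash Functions

We now turn to the measure used in [2], the equivocation $\epsilon_n=\mathbb H(X_1\oplus\cdots\oplus X_n\mid\mathcal E)$.

**Theorem 2.** *Let $0<\rho<1$ and $0<\mu\le1/10$. Assume $\mu_i=\mu$ for $1<i<n$, and $\mu_1,\mu_n\le\mu$. Then, uniformly over $f:\{0,1\}^n\to\{\pm1\}$ as $n\to\infty$,*
$$1-\mathbb H(f(X)\mid\mathcal E)\ge(1-o(1))\,\bar\mu_1\bar\mu_n(1-\epsilon_n).$$
*Moreover $1-\epsilon_n=\Theta(\lambda_2^n)$, where $\lambda_2\in[\bar\mu,1]$ solves*
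$$\sum_{\ell\ge1}\bar\mu\mu^{\ell-1}\,\frac{\rho^{2\lfloor\ell/2\rfloor}+\rho^{2\lceil\ell/2\rceil}-2\rho^{2\ell}}{1-\rho^{2\ell}}\,\lambda_2^{-\ell}=1.\tag{10}$$

By averaging, the bound also covers any hash family with an independent public seed.

*Proof:* First let $\mu_1=\mu_n=0$. We show that parity exactly minimizes $Q(f)=\mathbb E\big(\mathbb E[f\mid\mathcal E]\big)^2$.

*Step 1: Splitting over segments.* Put $F_b=\mathbb E[f\mid X_1,\dots,X_b,\mathcal E]$. For $a\notin S$, let $\Pi_a$ be the product of $\beta\xi$ over the segments before $a$. On a segment, $F_{a-1}=F_a$. Therefore
$$F_0^2-\Pi_{n+1}f^2=\sum_{[a,b]}\Pi_a\big(F_a^2-\beta_{a,b}\xi_{a,b}F_b^2\big).$$
The left side has mean $Q(f)-\mathbb E\prod\beta^2=Q(f)-Q(\text{parity})$.

Consider a segment with $m=b-a$ misses, and condition on $(X_1,\dots,X_a,\mathcal E)$. Put $\xi=\xi_{a,b}$ and $g=\xi F_b$, and let primes denote a conditionally independent copy. The bracket has conditional mean
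$$R_{a,b}=(\mathbb E\xi g)^2-\mathbb E\xi\;\mathbb E\xi g^2=-\tfrac12\mathbb E\big[\xi\xi'(g-g')^2\big].$$
This is $0$ for $m=0$, equals $\operatorname{Var}g$ for $m=1$, and is at least $-\operatorname{Var}g$ for $m\ge2$. It does not depend on the losses before $a$. With $D_a=\mathbb E[1\{a\notin S\}\Pi_a\mid X]$, which is a function of $X_1,\dots,X_a$, we get
$$Q(f)-Q(\text{parity})=\sum_{a<b<n}\mu^{b-a}\,\mathbb E\big[D_a1\{b+1\notin S\}R_{a,b}\big].\tag{11}$$

*Step 2: Positivity.* We have $D_1=1$ and
$$D_a=\bar\mu_a\sum_{l<a}D_l\,\mu^{a-1-l}\beta_{l,a-1}\xi_{l,a-1}.$$
The summand with $l=a-1$ is $D_{a-1}$, and $|\beta\xi|\le1$ throughout. It follows by induction that
$$D_a\ge7\mu D_{a-1}>0,\tag{12}$$
because the earlier cases give $D_a\ge\frac9{10}\big(1-\sum_{k\ge1}7^{-k}\big)D_{a-1}=\frac34D_{a-1}$.

*Step 3: A variance bound.* We use Dobrushin's contraction argument [7]. Number the missed bits of a segment $1,\dots,m$, where $m\ge2$. Let $\Lambda_i$ average over bit $i$ given all other bits, and let $o_j(g)$ be the largest change in $g$ caused by flipping bit $j$.

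A bit whose neighbors differ is uniform. So flipping one neighbor changes its conditional probabilities by at most $\frac12$. Thus $o_i(\Lambda_ig)=0$, and for $j\ne i$,
$$o_j(\Lambda_ig)\le o_j(g)+\tfrac12o_i(g)1\{|i-j|=1\}.$$
Hence $\sum_i\Lambda_i$ multiplies the seminorm $\sum_jo_j(g)\sin\frac{\pi j}{m+1}$ by at most $m-1+\cos\frac\pi{m+1}$. On functions of mean zero, every eigenvalue of the self-adjoint operator $\sum_i(I-\Lambda_i)$ is then at least $1-\cos\frac\pi{m+1}\ge\frac9{2(m+1)^2}$. That is,
$$\operatorname{Var}g\le\tfrac29(m+1)^2\sum_i\mathbb E(g-\Lambda_ig)^2.\tag{13}$$

*Step 4: Total cost.* For $1<j\le b<n$, put
$$A_{j,b}=\mu\,\mathbb E\Big[D_{j-1}1\{b+1\notin S\}\operatorname{Var}\big((-1)^{X_j}F_b\mid S,(X_i)_{i\ne j}\big)\Big]\ge0.$$
The terms of (11) with $m=1$ sum to $\sum_jA_{j,j}$.

The function $F_b$ depends on $S$ only through the losses after $b$, and $F_j=F_b$ when $j+1,\dots,b\notin S$. So $\bar\mu^{b-j}A_{j,b}\le A_{j,j}$. Together with (12), (13) and $\mu/\bar\mu<\frac17$, this shows that a term of (11) with $m\ge2$ is at least
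$$-\tfrac29(m+1)^2\,7^{1-m}\sum_{j=a+1}^bA_{j,j}.$$
Each $j$ occurs in at most $m$ such terms for each $m$. Since $\frac29\sum_{m\ge2}m(m+1)^27^{1-m}<0.88$, (11) is nonnegative.

*Step 5: Entropy.* For the binary entropy $h$ and $|u|\le1$, the Taylor series gives
$$\frac{u^2}{2\ln2}\le1-h\Big(\frac{1+u}2\Big)\le\frac{u^2}{2\ln2}+u^4.$$
Put $M_k=\mathbb E\prod\beta^k$. Then every $f$ has $1-\mathbb H(f\mid\mathcal E)\ge M_2/(2\ln2)$, while $1-\epsilon_n\le M_2/(2\ln2)+M_4$.

Write $\beta_\ell$ for (1) at length $\ell$. Then $\bar\mu M_k$ is the sum, over all compositions of $n-1$ into parts $\ell$, of $\prod\bar\mu\mu^{\ell-1}\mathbb E\beta_\ell^k$. By the renewal theorem, $M_k=\Theta(\lambda_k^n)$, where
$$\sum_\ell\bar\mu\mu^{\ell-1}\mathbb E[\beta_\ell^k]\lambda_k^{-\ell}=1.$$
The renewal law has finite mean because $\lambda_k\ge\bar\mu>\mu$. For $k=2$ this equation is (10). Since $0<\beta_2<1$ with positive probability, $\lambda_4<\lambda_2$, and so $M_4=o(M_2)$.

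For general $\mu_1,\mu_n$, the quantity $1-\mathbb H(f\mid\mathcal E)$ lies between $\bar\mu_1\bar\mu_n$ and $1$ times its value at $\mu_1=\mu_n=0$. The theorem follows. ∎

## III. Comparison with Public Discussion Above the Threshold

### A. Periodic Loss Probabilities

Above $\mu_*$, the weights in (2) can turn negative. We now convert this sign change into a better protocol.

**Theorem 3.** *Let $0<\rho<1$ and $\mu_*<\mu<1$. There exist an integer $m$ and $\theta<1$ with the following property. If $\mu_i=0$ for $i\equiv1\pmod m$ and $\mu_i=\mu$ otherwise, then for all large $n$ a protocol with one public message achieves $p_e=0$ and $\delta\le\theta^n\delta_n$.*

The proof encodes a signed measure as a polynomial, so that erasures act by restriction to a disk. This device comes from lossy population recovery [8], [9].

*Proof:* *Step 1: One frame.* For the alternating string and loss probability $\mu$, (2) reads $d_i=\bar\mu d_{i-1}-\mu d_{i-2}$. Its characteristic roots are not real, since $\bar\mu^2<4\mu$. So $d_m<0$ for some $m$, which we fix.

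A *frame* consists of the $m$ increments between two consecutive packets with $\mu_i=0$. Different frames, together with Eve's views of them, are independent. Her view $e$ of a frame is the loss pattern and the product $c$ of each segment. Let $W(e|z)$ be its law given the increments $z$.

For the first frame, put $\chi(z)=\prod_{j\le m}(-1)^{x_j+x_1}$ and $\sigma(e)=\prod_{j\le m}(-1)^{\hat x_j+x_1}$. For a real function $p$ of $z$, define
$$(Bp)(e)=\sigma(e)\sum_zW(e|z)\chi(z)p(z).$$
Then $\sum_e(Bp)(e)=\langle d,p\rangle$, where $d=d_m$. Let $P_\rho$ be the law of a frame. By (1), $BP_\rho\ge0$. It vanishes exactly at the *ties*, which are the views having a segment of even length with $c=-1$.

Let $y=(-1,\dots,-1)$, so that $d(y)<0$, and let $q$ be the unit mass at $y$. Let $p$ be $P_{1/3}$ with its mass at $y$ removed. Put $\pi=Bp$ and $\nu=Bq$.

On views incompatible with $y$, we have $\nu=0$ and $\pi=BP_{1/3}\ge0$. Every tie is such a view, so both $\pi$ and $\nu$ vanish at ties.

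On a view compatible with $y$, each segment has $c=(-1)^\ell$. Let $k$ be the sum of $\lfloor\ell/2\rfloor$ over its segments. Then (1) gives
$$\pi(e)=\Pr(\text{loss pattern of }e)\;3^{-m}\big(3^k-(-1)^k\big).$$
This is positive except at the view $e^*$ that reveals all of $y$, where it is zero.

Rescale $p$ so that $\pi$ is a probability distribution. Then $\langle d,p\rangle=1$, and for some function $r$,
$$\nu=\tau1_{e^*}+r\pi,\qquad\tau=\bar\mu^{m-1}.$$
Summing over views gives $\mathbb E_\pi r=-\kappa$, where $\kappa=\tau-d(y)>\tau$.

*Step 2: A polynomial.* Fix $r_0\in(\tau,\kappa)$. The origin and the closed disks of radius $r_0$ about $\pm\kappa$ are disjoint, and their union has connected complement. By Runge's theorem, there is a polynomial arbitrarily close to $1$ at the origin and to $0$ on both disks.

Taking the even part, taking real parts of the coefficients and normalizing, we get a real even polynomial $\Psi(\zeta)=\sum_k\psi_k\zeta^k$ with $\psi_0=1$ and $|\Psi|<1-\tau/r_0$ on the disks. Cauchy's estimates give
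$$\sum_j\frac{\tau^j}{j!}|\Psi^{(j)}(-\kappa)|<1.\tag{14}$$

*Step 3: A signed measure.* On $J\ge\deg\Psi$ frames, put
$$g=\sum_k\psi_k\binom Jk^{-1}\sum_{|I|=k}q^{\otimes I}\otimes p^{\otimes I^c}.$$
The tensor products have disjoint supports, so $|g|$ is the same sum with $|\psi_k|$ in place of $\psi_k$. Since $\Psi$ is even,
$$\langle d^{\otimes J},|g|\rangle=\sum_k|\psi_k|\,d(y)^k\ge1.\tag{15}$$

Now group Eve's views by the number $j$ of frames showing $e^*$. Using $\binom Jj\binom{J-j}{k-j}=\binom Jk\binom kj$, we find that the $\ell_1$ norm of $B^{\otimes J}g$ is
$$\|B^{\otimes J}g\|_{\ell_1}=\sum_j\tau^j\,\mathbb E\Big|\sum_{k\ge j}\binom kj\psi_kU_{k-j}\Big|.$$
Here $U_l$ is the average product of $l$ distinct members of $J-j$ independent samples of $r$ under $\pi$. It differs from the $l$th power of the sample mean by $O(1/J)$, so it tends to $(-\kappa)^l$ in mean. The norm therefore tends to the left side of (14). Fix $J$ so that
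$$\|B^{\otimes J}g\|_{\ell_1}<1.\tag{16}$$

*Step 4: The protocol.* Put $P=P_\rho^{\otimes J}$. If some frame shows a tie, both $B^{\otimes J}P$ and $B^{\otimes J}|g|$ vanish. At every other view, $B^{\otimes J}P>0$. So for small $\eta>0$, both $P-\eta|g|$ and $B^{\otimes J}(P-\eta|g|)$ are nonnegative.

Given the increments $z$ of the $J$ frames, the first user announces $1$ with probability $\eta|g(z)|/P(z)$, and $0$ otherwise. Both users output $\chi^{\otimes J}(z)$ after a $0$, and $\chi^{\otimes J}(z)\operatorname{sign}g(z)$ after a $1$. By (15) and (16), Eve's advantage is
$$\langle d^{\otimes J},P-\eta|g|\rangle+\eta\|B^{\otimes J}g\|_{\ell_1}<\langle d^{\otimes J},P\rangle.$$
The right side is her advantage against the AAA method on these frames.

Finally, apply this procedure to each complete group of $J$ frames, use the AAA method on the remaining packets, and multiply the outputs. Advantages multiply over independent groups. Each complete group gains the same constant factor, which proves the theorem. ∎

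### B. Constant Loss Probability

Theorem 3 uses time-varying losses. For a constant loss probability we do not determine the exact threshold. It is at least $\mu_*$ by Theorem 1, and the following example shows that some restriction on $\mu$ is needed.

In the standard random-cluster description of the chain, each bit copies its predecessor with probability $\rho$ and is otherwise fresh and uniform. Let one user sample the fresh times from their law given $X$ and announce them, and let the key be the parity of the fresh bits. Then $\delta$ is the probability that Eve receives a copy of every fresh bit. Tracking whether she has seen the current one gives the transfer matrix
$$\begin{pmatrix}\bar\mu+\rho\mu&(1-\rho)\mu\\ \rho\bar\mu&\rho\mu\end{pmatrix}.$$
Its determinant is $\mu\rho^2\ge0$, so its spectral radius is at most its trace $\bar\mu+2\mu\rho$. The AAA rate (9) satisfies $\lambda=\bar\mu+\mu\rho/\lambda$. For $\rho>0$, the AAA method is therefore beaten exponentially whenever $\lambda<\frac12$, that is, whenever $\mu(1-2\rho)>\frac12$.

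## IV. Conclusion

For one key bit from a homogeneous symmetric Markov chain, the simplicity of the AAA method costs essentially nothing when Eve's independent loss probabilities are at most $3-2\sqrt2$. Knowledge of the source and public interaction can reduce her advantage by at most the factor $1-\mu_1$. Under any larger cap, and for any nonzero correlation, some loss profile makes the cost exponential in $n$. The exact threshold for constant losses, the best equivocation with data-dependent discussion, and the optimum for keys that mix bit positions remain open.
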